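# Closed Multi-Step Error Bounds for Reduced-Order Model Predictive Control of Nearly Aligned Fish Schools

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the error incurred when the fish schooling model of Gautrais et al. is reduced to a weighted mean direction for model predictive control (MPC). Ogura and Wakamiya bounded this error for one time step in terms of the full state, and left open the derivation of bounds closed in the reduced variable. We first sharpen their bounds. For a nearly aligned school driven by orientation alone, we show that eigenvector-centrality weights make the heading error cubic in the spread of directions. We then let the centrality depend on the predicted heading and prove a closed bound over a whole prediction horizon. It holds with prescribed probability for the original hybrid dynamics with bounded noise, provided that a test computed from one observation and the planned stimuli is passed. The test asks for near alignment, weak forces and noise, few neighbors near zone boundaries, and clearance from repulsion. For a dense, well-connected, initially aligned school of $N$ fish with enough clearance, and with forces and noise of small size $s$, the heading error is $O(s+N^{-1/3})$ over $O(1/s)$ steps. In the same regime, models with weights frozen at the observation can have relative errors that do not tend to zero. Under the test, we obtain MPC with a finite-horizon tracking guarantee.

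*Keywords:* fish schooling, reduced-order MPC, eigenvector centrality, error bounds

## 1. Introduction

Large animal groups often move as one body although each member reacts only to its neighbors. This coherence is attractive for control, because it suggests that a few collective variables suffice to predict how the group responds to a stimulus. Fish schools are a natural test case. Their standard models [1, 2] combine repulsion, alignment, and attraction within a limited visual field, which makes the dynamics discontinuous and costly to simulate inside an optimizer.

Ogura and Wakamiya [3] reduced the model of Gautrais et al. [2] to its mass center and a weighted mean direction, and used the reduction for MPC. Their main results, Theorems 4.1 and 4.4 of [3], bound the reduction error for static weights and for the normalized eigenvector centrality. These bounds concern a single step without repulsion, noise, or a turning limit, and they involve the state of every fish. They therefore cannot be iterated along a prediction. The discussion in [3] identifies bounds closed in the reduced variable as the missing ingredient for guaranteed tracking.

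We derive such bounds for nearly aligned schools under weak forces. The main obstacle is the blind zone. When a school turns, its members see different neighbors even if its shape does not change, so the centrality at the observation time becomes outdated. Our prediction model keeps the observed shape and evaluates the centrality at the predicted heading.

We make three contributions. First, we prove a one-step theorem that implies both theorems of [3] and adds a closed bound. With orientation as the only force, it shows that the heading error is of third order in the spread of directions for centrality weights, while it can be of first order for any nonstationary weight. Second, we bound the prediction error over a whole horizon by a recursion in three scalars. Apart from the noise model, the only hypothesis is a test on this recursion. Nothing is assumed about the future network, and the absence of repulsion and of turning saturation is a conclusion. Third, we give explicit rates for dense, well-connected schools with enough clearance, and show by example that neither prediction model of [3] attains them.

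Section 2 reviews earlier work, and Section 3 recalls the model. Section 4 states the error bounds and the tracking guarantee. Section 5 compares the prediction models and discusses limitations. The main proofs are in the appendices.

## 2. Related Work

For linear systems, Löhning et al. [4] and Lorenzetti et al. [5] combined reduced-order MPC with error bounds to obtain constraint satisfaction and stability. Asadi and Sharma [6] propagated a scalar error envelope for nonlinear deterministic systems with a Lipschitz transition map. We also propagate an envelope, but the schooling model is neither continuous nor deterministic.

For large populations, Herty and Zanella [7] derived performance bounds for mean-field MPC, and Ko and Zuazua [8] used random batches as a prediction model. Proving alignment from the initial state by bounding positions and velocities together goes back to Cucker and Smale [9]. Tang and Guo [10] controlled changes of a Vicsek-type network by counting agents near the boundary of the interaction region. We borrow both ideas and apply the second to visual cones.

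Weighting nodes by a left eigenvector is the basis of the spectral reduction of Laurence et al. [11]. Its use for the present model is due to [3], whose bounds are, to our knowledge, the best available for this reduction. Thunberg and Sidorenko [12] studied fixed points and convergence of unforced normalized averaging on a fixed graph.

## 3. Fish Schooling Model

This section recalls the model of [2] and the control problem of [3].

### 3.1. Autonomous Model

Fish $i\in\{1,\dots,N\}$ has position $x_i(k)\in\mathbb R^3$ and unit direction $V_i(k)$. With speed $v$ and time step $\tau$,
$$x_i(k+1)=x_i(k)+\tau vV_i(k).\tag{1}$$
Fish $j\ne i$ is visible to fish $i$ if $\angle(V_i,x_j-x_i)\le\psi$. The visible fish at distances in $(0,r_r]$, $(r_r,r_o]$, and $(r_o,r_a]$ form the sets $\mathcal N_{r,i}$, $\mathcal N_{o,i}$, and $\mathcal N_{a,i}$. With $\phi(x)=x/\|x\|$, put
$$E_i=-\sum_{j\in\mathcal N_{r,i}}\phi(x_j-x_i),\qquad O_i=\sum_{j\in\mathcal N_{o,i}}V_j,\qquad A_i=\sum_{j\in\mathcal N_{a,i}}\phi(x_j-x_i).$$

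These forces determine a desired direction $D_i$, given below. The fish turns toward $D_i$ by the angle $\min(\angle(V_i,D_i),\tau\theta)$ and reaches a direction $U_i(k)$. It then turns by an angle $\gamma_i(k)$ toward a random vector $\chi_i(k)$ and reaches $V_i(k+1)$. The $\chi_i(k)$ are uniform on the sphere, mutually independent, and independent of the angles. We assume $|\gamma_i(k)|\le\gamma$.

### 3.2. Controlled Model

Given an attraction gain $\eta$, sensitivities $\xi_i\ge0$, and unit stimuli $u_i(k)$,
$$D_i=\begin{cases}O_i+\eta A_i+\xi_iu_i,&\mathcal N_{r,i}=\emptyset,\\ E_i,&\text{otherwise.}\end{cases}\tag{2}$$
Let $n_i=|\mathcal N_{o,i}|$. When all $n_i>0$, let $W_{ij}=1/n_i$ for $j\in\mathcal N_{o,i}$ and $W_{ij}=0$ otherwise, and write
$$o_i=O_i/n_i=\sum_jW_{ij}V_j,\qquad f_i=(\eta A_i+\xi_iu_i)/n_i.$$
Without repulsion, $\phi(D_i)=\phi(o_i+f_i)$.

### 3.3. Tracking Problem

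The mass center $c=N^{-1}\sum_ix_i$ should stay near a set $\mathcal R$. The state is observed every $T$ steps, and stimuli are constant between observations. We take the current observation time to be $0$ and condition on the observed state. The stimuli before time $T$ are already fixed. The later ones are chosen to reduce
$$J=\sum_{k=T}^{T+T_h}\operatorname{dist}(c(k),\mathcal R),\tag{3}$$
where $T_h$ is the optimization horizon. We write $J_{\rm orig}$ for this cost in the full model without noise.

## 4. Reduced-order MPC

We treat one step first and a whole horizon afterwards. For a probability vector $\alpha$ and vectors $y_1,\dots,y_N$, let
$$\langle y\rangle_\alpha=\sum_i\alpha_iy_i,\qquad \operatorname{sd}(y)^2=\sum_i\alpha_i\|y_i-\langle y\rangle_\alpha\|^2,\qquad \operatorname{diam}y=\max_{i,j}\|y_i-y_j\|.$$
We call $\alpha$ *stationary* if $W^\top\alpha=\alpha$. For a strongly connected network, this means that $\alpha$ is the normalized eigenvector centrality.

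### 4.1. Static and Centrality Weights

#### 4.1.1. Reduction Error Analysis

Put $m=\langle V\rangle_\alpha$ and $\bar f=\langle f\rangle_\alpha$. The residual studied in [3], where $\bar f$ is written $A+u$, is
$$\epsilon_\alpha=\langle\phi(D)\rangle_\alpha-\|m\|\,\phi(m+\bar f).\tag{4}$$
Let $\tilde\pi_i=1-\|o_i\|$, $\tilde\pi_\alpha=1-\|m\|$, $\rho_i=\|f_i\|/\|o_i\|$, and
$$Q_i=\tfrac12\sum_{j,j'}|W_{ij}-\alpha_j|\,|W_{ij'}-\alpha_{j'}|\,\angle(V_j,V_{j'})^2.$$
For the centrality, and under the hypotheses of part (a) below, Theorem 4.4 of [3] gives
$$\|\epsilon_\alpha\|\le\frac{2\|\bar f\|^2}{\|m\|}+\sum_i\alpha_i\tilde\pi_i+2\sum_i\alpha_i\rho_i\bigl(\tilde\pi_\alpha+\rho_i+2\tilde\pi_i+\sqrt{Q_i}\bigr).\tag{5}$$
Theorem 4.1 of [3] covers arbitrary weights at the cost of an extra term $\sum_i\alpha_i\sqrt{Q_i}$. Our first theorem strengthens both.

**Theorem 4.1.** Suppose that $\mathcal N_{r,i}=\emptyset$, $n_i>0$, and $D_i\neq0$ for all $i$, and that $m+\bar f\ne0$. Let $\Delta=\langle V\rangle_{W^\top\alpha}-m$, which vanishes for stationary $\alpha$.

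(a) If $m\neq0$ and all $O_i\ne0$, then
$$\|\epsilon_\alpha-\Delta\|\le\frac{2\|\bar f\|^2}{\|m\|}+\sum_i\alpha_i\bigl(\tilde\pi_i+\rho_i\|o_i-m\|+2\|o_i\|\rho_i^2\bigr).\tag{6}$$

(b) If $\alpha$ is stationary, then
$$\|\epsilon_\alpha\|^2\le(1-\|m\|)^2+4\,\frac{\bigl(\sqrt{1-\|m\|^2}+\operatorname{sd}(f)\bigr)^4}{\|m+\bar f\|^4}.\tag{7}$$

(c) If $\operatorname{diam}V\le\delta$, $\operatorname{diam}f\le\sigma$, $\max_i\|f_i\|\le b$, and $\delta+b\le1/4$, then
$$\bigl\|\phi(\langle\phi(D)\rangle_\alpha)-\phi(m+\Delta+\bar f)\bigr\|\le G(\delta,\sigma,b):=(\delta+\sigma)(\delta^2+b\delta+\sigma).\tag{8}$$

*Proof.* Given in Appendix A. ∎

We have $\Delta=\sum_i\alpha_i(o_i-m)$, and $\|o_i-m\|\le\sqrt{Q_i}$ by [3, Lemma A.2]. Hence (6) implies both theorems of [3]. In (7), the directions appear only through $m$. Without attraction and stimulus, (8) is cubic in $\delta$, whereas (5) is quadratic. The next proposition shows that these conclusions are sharp.

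**Proposition 4.2.** Let $\psi>\pi/2$, and call $\|\phi(\langle\phi(D)\rangle_\alpha)-\phi(m+\bar f)\|$ the heading error.

(i) Take an aligned state with all $n_i>0$, with no repulsion, attraction, or stimulus, and with no fish on the boundary of another's visual cone. Turning fish $j$ by an angle $t$ produces the heading error $|(W^\top\alpha-\alpha)_j|\,t+O(t^2)$. Thus only stationary weights remove the first-order error.

(ii) Neither the exponent in $G(\delta,0,0)=\delta^3$ nor the constant $4$ in (7) can be improved.

*Proof.* (i) For small $t$, the neighbor sets do not change. The vectors $m$ and $m+\Delta$ turn in the same plane by $\alpha_jt+O(t^2)$ and $(W^\top\alpha)_jt+O(t^2)$. Now apply (8).

(ii) Place the fish in a plane orthogonal to their common direction, with $r_o$ so large that the network is complete, and let $\alpha_i=1/N$. For $N=3$ and $f=0$, turn one fish by $t$. The mean directions before and after the update have angles
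$$\arg(2+e^{\mathrm it})=\tfrac t3-\tfrac{t^3}{81}+O(t^5),\qquad \arg(1+2e^{\mathrm it/2})=\tfrac t3+\tfrac{t^3}{648}+O(t^5).$$
The heading error is therefore $t^3/72+O(t^5)$.

For the constant, keep all fish aligned, and let $f_1=-(1+1/N)m$ and $f_i=0$ for $i>1$. The left side of (7) is $4/N^2$, and the right side is $(4+o(1))/N^2$. ∎

#### 4.1.2. Prediction Model

The models $\Sigma_{\rm stc}$ and $\Sigma_{\rm dyn}$ of [3] start from $\hat c(0)=c(0)$ and $\hat V(0)=N^{-1}\sum_iV_i(0)$. They iterate $\hat c(k+1)=\hat c(k)+\tau v\hat V(k)$ and
$$\hat V(k+1)=\|\hat V(k)\|\,\phi\Bigl(\hat V(k)+\sum_i\frac{\alpha_i}{n_i(0)}\bigl(\eta A_i(0)+\xi_iu_i(k)\bigr)\Bigr),\tag{9}$$
where $\alpha$ is uniform or is the centrality at time $0$, respectively. We call (9), with any probability vector $\alpha$, a *frozen* model.

### 4.2. Heading-Dependent Weight

#### 4.2.1. Prediction Model

Let $x_{ij}=x_j(0)-x_i(0)$, and suppose that $a=\min_{i\ne j}\|x_{ij}\|$ exceeds $r_r$. For a unit vector $q$, the *reference school* has the observed positions and all directions equal to $q$. Denote its quantities by $\hat n_i[q]$, $\hat W[q]$, and $\hat A_i[q]$, and choose a stationary vector $\beta[q]$ of $\hat W[q]$.

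Our model $\Sigma_{\rm hd}$ consults the reference school at a direction $q(k)$. We take $q(0)=V_1(0)$. For $k\ge1$, we take $q(k)$ to be $\hat V(k)$ or its nearest point in a fixed grid on the sphere. Write $\hat n_i(k)$, $\hat W(k)$, $\hat A_i(k)$, and $\beta(k)$ for the values at $q(k)$, and put
$$\hat f_i(k)=\frac{\eta\hat A_i(k)+\xi_iu_i(k)}{\hat n_i(k)},\qquad F(k)=\langle\hat f(k)\rangle_{\beta(k)}.$$
The model is
$$\hat V(k+1)=\phi\bigl(\hat V(k)+F(k)\bigr),\qquad\hat c(k+1)=\hat c(k)+\tau v\hat V(k),\tag{10}$$
with $\hat V(0)=\phi(\langle V(0)\rangle_{\beta(0)})$ and $\hat c(0)=c(0)$. If all fish receive the same stimulus, four numbers per grid point determine $F$ as a function of that stimulus. Once they are tabulated, the cost of a prediction step does not depend on $N$.

#### 4.2.2. Reduction Error Analysis

Fix a horizon $K\ge1$ and stimuli for $0\le k\le K$. Suppose that (10) is defined up to time $K$, so that $n=\min_{i,\,k\le K}\hat n_i(k)>0$.

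For a stochastic matrix $P$, let $\Lambda(P)=\frac12\max_{i,i'}\sum_j|P_{ij}-P_{i'j}|$ be its Dobrushin coefficient. Choose $\kappa\ge1$ and $\lambda\in[0,1]$ such that
$$\Lambda\bigl(\hat W(k-1)\cdots\hat W(t)\bigr)\le\kappa\lambda^{k-t},\qquad0\le t<k\le K.\tag{11}$$
The choice $\kappa=1$, $\lambda=\max_k\Lambda(\hat W(k))$ is always allowed.

We next describe the neighbors that may change zone when directions deviate from $q$ by $\vartheta$ and relative positions move by $d$. Let $\mathcal B_i(q,\vartheta,d)$ be the set of $j\ne i$ with $\|x_{ij}\|\le r_a+d$ that satisfy at least one of
$$\bigl|\|x_{ij}\|-r_o\bigr|\le d,\qquad\bigl|\|x_{ij}\|-r_a\bigr|\le d,\qquad\bigl|q^\top x_{ij}-\|x_{ij}\|\cos\psi\bigr|\le\vartheta\|x_{ij}\|+2d.$$
Let $\mathcal F_i(d)=\{j\ne i: r_o-d<\|x_{ij}\|\le r_a+d\}$ be the set of fish that may attract fish $i$.

Three scalars $d_k$, $\delta_k$, and $H_k$ will bound the deformation of the school, the spread of its directions, and the error in its mean heading. For $p\in(0,1)$, set
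$$d_0=0,\qquad\delta_0=\kappa\operatorname{diam}V(0),\qquad H_0=\tfrac32\gamma\sqrt{K\log(2/p)/n}.$$
At step $k$, let $\vartheta_k=H_k+\delta_k+\|q(k)-\hat V(k)\|$, $\mathcal B_i=\mathcal B_i(q(k),\vartheta_k,d_k)$, $\mathcal F_i=\mathcal F_i(d_k)$, and
$$\mu_k=\max_i\frac{|\mathcal B_i|}{\hat n_i(k)},\qquad\nu_k=2\max_i\frac{\|\hat f_i(k)\|\,|\mathcal B_i|+\eta|\mathcal B_i\cap\mathcal F_i|+\eta|\mathcal F_i|\,d_k/r_o}{\hat n_i(k)}.\tag{12}$$
With $b_k=\max_i\|\hat f_i(k)\|+\nu_k$ and $\sigma_k=\operatorname{diam}\hat f(k)+2\nu_k$, define
$$\begin{aligned}d_{k+1}&=d_k+\tau v\delta_k,\\ \delta_{k+1}&=\lambda\delta_k+\kappa\bigl[(\delta_k+4b_k+2\mu_k)\delta_k+2\sigma_k+2\gamma\bigr],\\ H_{k+1}&=(1+4b_k)H_k+2\bigl(\mu_k\delta_k+\nu_k+G(\delta_k,\sigma_k,b_k)\bigr)\\&\quad+3\gamma^2+\|\beta(k+1)-\beta(k)\|_1\,\delta_{k+1}.\end{aligned}\tag{13}$$
This recursion is closed: it uses only the observation, the stimuli, and the reduced trajectory. We can now state our main result.

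**Theorem 4.3.** Suppose that, for $0\le k\le K$,
$$d_k<a-r_r,\qquad\mu_k\le\tfrac12,\qquad\delta_k+b_k\le\tfrac14,\qquad\arcsin(\delta_k+b_k)\le\tau\theta.\tag{14}$$
Then, with probability at least $1-p$, the model of Section 3 has the following properties for all $i$ and all $k\le K$. Repulsion is inactive, $U_i(k)=\phi(D_i(k))$, and
$$\|V_i(k)-\hat V(k)\|\le H_k+\delta_k,\qquad\|c(k)-\hat c(k)\|\le R_k:=\tau v\sum_{t<k}(H_t+\delta_t).\tag{15}$$
If all noise angles vanish, these conclusions hold surely.

*Proof.* Given in Appendix B. ∎

**Remark 4.4.** Evaluating (12) takes $O(N^2)$ operations per step, but the proof allows $\mu_k$ and $\nu_k$ to be replaced by any upper bounds. For unbounded noise angles, conditioning on the angles shows that the theorem holds with failure probability $p+\mathbb P(\max_{i,\,k<K}|\gamma_i(k)|>\gamma)$.

We next identify schools that pass the test (14) for every stimulus. Let $L=\max_{i,j}\|x_{ij}\|$ and $h=a/L$. Packing balls of radius $a/2$ shows that $N\le27h^{-3}$, that is, $h\le3N^{-1/3}$. For an integer $\Gamma\ge1$, call the observed school *$\Gamma$-dense* if
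$$\hat n_i[q]\ge h^{-3}/\Gamma\quad\text{and}\quad\Lambda(\hat W[q]^\Gamma)\le\tfrac12\qquad\text{for all $i$ and all unit $q$.}$$

**Theorem 4.5.** For every $\Gamma$ there is a constant $C$, depending only on $\Gamma$, with the following property. Let the observed school be $\Gamma$-dense, let $\delta=\operatorname{diam}V(0)$, and let $\|q(k)-\hat V(k)\|\le h$ for $k\ge1$. Let $s>0$ satisfy $\gamma\le s$ and $\xi_i\le s\,\hat n_i[q]$ for all $i$ and $q$. Suppose that $\eta\le s$ or $L+a\le r_o$, and that
$$C(s+\delta+h)\le1,\qquad C(s+\delta)\le\tau\theta,\qquad C\tau v\le a-r_r.\tag{16}$$
Then, for every $K\le\Gamma/s$ and all stimuli, (14) holds with $p=2\exp(-h^{-2})$ and suitable $\kappa,\lambda$. Moreover, for $k\le K$,
$$\begin{gathered}H_k\le C(s+\delta^2+N^{-1/3}),\qquad\delta_k\le C(s+\delta),\\ R_k\le C\tau v\bigl(\delta+k(s+\delta^2+N^{-1/3})\bigr).\end{gathered}\tag{17}$$

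*Proof.* Given in Appendix C. ∎

Forces of size $s$ need about $1/s$ steps to turn the school by an angle of order one. Theorem 4.5 therefore covers complete maneuvers, during which a positive fraction of the edges may switch.

#### 4.2.3. Tracking Performance

Let $K=T+T_h$. Write $\hat J$ for (3) with $\hat c$ in place of $c$, and let $B=\sum_{k=T}^KR_k$.

**Corollary 4.6.** Let $\mathcal U$ be a set of admissible stimulus sequences satisfying (14), and suppose that $u^*$ minimizes $\hat J+B$ over $\mathcal U$. If $u^*$ is applied over the horizon, then with probability at least $1-p$,
$$J(u^*)\le\hat J(u^*)+B(u^*)\le\inf_{u\in\mathcal U}\bigl(J_{\rm orig}(u)+2B(u)\bigr).$$
Under the hypotheses of Theorem 4.5, $\mathcal U$ may contain all admissible sequences, and $B$ may be replaced by the constant obtained from (17). It then suffices to minimize $\hat J$.

*Proof.* Distance to $\mathcal R$ is 1-Lipschitz, so (15) gives the first inequality. The noise-free case of Theorem 4.3 gives $\hat J(u)\le J_{\rm orig}(u)+B(u)$ on $\mathcal U$, and minimality gives the second. The argument applies equally to any upper bound for $B$. ∎

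## 5. Comparison of Prediction Models

### 5.1. Error of Frozen Models

The following result shows that the change from (9) to (10) is needed.

**Theorem 5.1.** Let $\psi=3\pi/4$ and $\gamma=0$. Fix positive $\eta,\tau,v,\theta,r_r$ and a common sensitivity $\xi>0$. There are a constant $c_0>0$, a constant stimulus, and a sequence of initially aligned, strongly connected schools with $N\to\infty$, growing radii $r_o,r_a$, and horizons $K=O(N)$, for which Theorem 4.5 applies with a fixed $\Gamma$ and the relative error
$$\frac1{\tau vK}\max_{k\le K}\|c(k)-\hat c(k)\|$$
is $O(N^{-1/3})$ for $\Sigma_{\rm hd}$ and at least $c_0$ for every frozen model.

*Proof.* Given in Appendix D. ∎

The school consists of two clusters that start side by side. After a turn, one cluster lies in the blind zone of the other, and the response to the stimulus becomes stronger.

### 5.2. Discussion

Our constants are worst-case, and $c_0$ is not optimized. We have run no simulations and do not claim that (14) holds at the parameters simulated in [3]. The test rules out repulsion, saturation, and isolated fish, so it says nothing about horizons in which these occur. The limit $N\to\infty$ in Theorem 4.5 requires $r_o/a\to\infty$, and we do not know whether the rate $N^{-1/3}$ is optimal. Finally, the guarantee concerns one horizon. In receding-horizon operation, (15) applies until the stimuli are next revised, and the hypotheses must be checked at each observation.

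## 6. Conclusion

We sharpened the one-step bounds of Ogura and Wakamiya and extended them to a closed bound over a prediction horizon, under a test computed from one observation. For nearly aligned schools that pass the test, heading-dependent centrality yields reduced-order MPC with a finite-horizon tracking guarantee. Recursive feasibility and the treatment of frequent repulsion remain open.

## Appendix A. Proof of Theorem 4.1

Let $P_x$ be the orthogonal projection onto $x^\perp$. For nonzero $x$ and $y$, the identity $\|x-y\|^2=(\|x\|-\|y\|)^2+\|x\|\|y\|\|\phi(x)-\phi(y)\|^2$ gives
$$\|\phi(x)-\phi(y)\|\le\|x-y\|/\sqrt{\|x\|\|y\|}.\tag{A.1}$$
The norm bound in the next lemma is Lemma A.1 of [3]. We include a shorter proof.

**Lemma A.1.** For $x\neq0$ and $x+y\neq0$, the vector $r(x,y)=\phi(x+y)-\phi(x)-P_xy/\|x\|$ satisfies $x^\top r(x,y)\le0$ and $\|r(x,y)\|\le2\|y\|^2/\|x\|^2$.

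*Proof.* By scaling, let $\|x\|=1$. Write $x+y=\varrho w$ with $\varrho>0$ and $\|w\|=1$, and let $t=w^\top x$. Then $r=-(1-t)x+(1-\varrho)P_xw$. This gives the sign and
$$\|r\|^2=(1-t)^2+(1-\varrho)^2(1-t^2).$$
Since $\|y\|^2=\varrho^2-2\varrho t+1$, both $(1-\varrho)^2$ and $1-t^2$ are at most $\|y\|^2$. If $t\ge0$, then $1-t\le1-t^2$, so $\|r\|^2\le2\|y\|^4$. If $t<0$, then $\|y\|\ge1$, so $\|r\|^2\le2(1-t)\|y\|^2\le4\|y\|^4$. ∎

**Lemma A.2.** Let $\delta+b\le1/4$ and $\mathcal S_\delta=\{x:1-\delta^2/2\le\|x\|^2\le1\}$.

(i) If $\operatorname{diam}V\le\delta$, every convex combination $x$ of the $V_j$ lies in $\mathcal S_\delta$ and satisfies $\|\phi(x)-V_j\|\le\delta$ for all $j$.

(ii) Let $x,x'\in\mathcal S_\delta$, $\|g\|\le b$, and $\Psi_g(x)=\phi(x+g)-x$. Then $\|x+g\|\in[3/4,5/4]$ and
$$\bigl|\|x+g\|-\|x'+g\|\bigr|\le\tfrac13\delta^2+\tfrac43b\|x-x'\|,\tag{A.2}$$
$$\|\Psi_g(x)-\Psi_g(x')\|\le\tfrac49\delta^2+\bigl(\tfrac23\delta^2+4b\bigr)\|x-x'\|.\tag{A.3}$$

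*Proof.* (i) Average the inequalities $V_i^\top V_j\ge1-\delta^2/2$. This gives $\|x\|^2\ge1-\delta^2/2$ and $\phi(x)^\top V_j\ge x^\top V_j\ge1-\delta^2/2$.

(ii) Let $l=\|x+g\|$ and $l'=\|x'+g\|$. Both are within $\delta^2/2+b\le1/4$ of $1$. Dividing $|l^2-l'^2|\le\delta^2/2+2b\|x-x'\|$ by $l+l'\ge3/2$ gives (A.2). Then (A.3) follows from $1/l\le4/3$ and
$$\Psi_g(x)-\Psi_g(x')=\frac{1-l}{l}(x-x')+\frac{l'-l}{l}\,\phi(x'+g).\qquad∎$$

We now prove the theorem. Let $y_i=o_i+f_i$ and $Y_i=\phi(y_i)=\phi(D_i)$. Since $\langle o\rangle_\alpha=m+\Delta$, the mean of the $y_i$ is $\bar y=m+\Delta+\bar f$.

*Part (a).* We have
$$Y_i=\tilde\pi_iY_i+o_i+P_{o_i}f_i+\|o_i\|\,r(o_i,f_i),\qquad\|m\|\phi(m+\bar f)=m+P_m\bar f+\|m\|\,r(m,\bar f).$$
Therefore
$$\epsilon_\alpha-\Delta=\sum_i\alpha_i\bigl(\tilde\pi_iY_i+(P_{o_i}-P_m)f_i+\|o_i\|r(o_i,f_i)\bigr)-\|m\|r(m,\bar f).$$
Now use Lemma A.1 and $\|P_{o_i}-P_m\|=\sin\angle(o_i,m)\le\|o_i-m\|/\|o_i\|$.

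*Part (b).* Here $\bar y=m+\bar f$. Expanding each $Y_i$ around $\bar y$, the linear terms cancel, and
$$\epsilon_\alpha=(1-\|m\|)\phi(\bar y)+\sum_i\alpha_ir(\bar y,y_i-\bar y).$$
By Lemma A.1, the two terms have nonpositive inner product, and the second has norm at most $2\operatorname{sd}(y)^2/\|\bar y\|^2$. Finally, $\operatorname{sd}(y)\le\operatorname{sd}(o)+\operatorname{sd}(f)$ and $\operatorname{sd}(o)^2\le1-\|m\|^2$.

*Part (c).* By Lemma A.2, $l_i=\|y_i\|$ and $\|\bar y\|$ lie in $[3/4,5/4]$. Since $y_i=l_iY_i$,
$$\bar y=\langle l\rangle_\alpha\langle Y\rangle_\alpha+Z,\qquad Z=\sum_i\alpha_i(l_i-\langle l\rangle_\alpha)(Y_i-\langle Y\rangle_\alpha).$$
Thus $\|Z\|\le\operatorname{sd}(l)\operatorname{sd}(Y)$. The formula $\operatorname{sd}(y)^2=\frac12\sum_{i,j}\alpha_i\alpha_j\|y_i-y_j\|^2$ and (A.1) give
$$\operatorname{sd}(Y)\le\tfrac43\operatorname{sd}(y)\le\tfrac43(\delta+b)\le\tfrac13.\tag{A.4}$$
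Also $\operatorname{sd}(l)\le\frac12\operatorname{diam}l\le\frac14$. Hence $\|Z\|\le1/12$ and $\|\bar y-Z\|\ge2/3$. Since $\phi(\langle Y\rangle_\alpha)=\phi(\bar y-Z)$, (A.1) bounds the left side of (8) by $\sqrt2\|Z\|$.

By (A.2), $\operatorname{sd}(l)\le\frac12(\sigma+\frac13\delta^2+\frac43b\delta)$. Moreover, $\operatorname{sd}(y)\le(\delta+\sigma)/\sqrt2$. Consequently
$$\sqrt2\|Z\|\le\tfrac23(\delta+\sigma)\bigl(\sigma+\tfrac13\delta^2+\tfrac43b\delta\bigr)\le G(\delta,\sigma,b).\qquad∎$$

## Appendix B. Proof of Theorem 4.3

For probability vectors $\alpha$ and $\alpha'$, splitting $\alpha-\alpha'$ into positive and negative parts gives
$$\|\langle y\rangle_\alpha-\langle y\rangle_{\alpha'}\|\le\tfrac12\|\alpha-\alpha'\|_1\operatorname{diam}y.\tag{B.1}$$
In particular, $\operatorname{diam}(Py)\le\Lambda(P)\operatorname{diam}y$. We also use the standard facts that $\Lambda$ is submultiplicative and that $\|P^\top x\|_1\le\Lambda(P)\|x\|_1$ when $\sum_ix_i=0$ [13].

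**Lemma B.1.** Consider a state with $\|V_i-q\|\le\vartheta$ and $\|x_j-x_i-x_{ij}\|\le d<a-r_r$ for all $i,j$. Write $\mathcal B_i=\mathcal B_i(q,\vartheta,d)$ and $\mathcal F_i=\mathcal F_i(d)$. Then repulsion is inactive, $|n_i-\hat n_i[q]|\le|\mathcal B_i|$, and
$$\|A_i-\hat A_i[q]\|\le|\mathcal B_i\cap\mathcal F_i|+|\mathcal F_i|\,d/r_o.$$
If $n_i$ and $\hat n_i[q]$ are positive, then also $\frac12\sum_j|W_{ij}-\hat W_{ij}[q]|\le|\mathcal B_i|/\hat n_i[q]$.

*Proof.* Each distance is within $d$ of its observed value, so it exceeds $r_r$. Fish $j$ is visible to fish $i$ exactly when $V_i^\top(x_j-x_i)-\|x_j-x_i\|\cos\psi\ge0$. This expression is within $\vartheta\|x_{ij}\|+2d$ of its value in the reference school. Hence the neighbor sets of the two schools differ only inside $\mathcal B_i$.

Both attraction sets lie in $\mathcal F_i$. By (A.1), the contribution of a common member changes by at most $d/r_o$. Finally, the uniform distributions on two sets $S$ and $S'$ have total variation distance $1-|S\cap S'|/\max(|S|,|S'|)\le|S\triangle S'|/|S'|$. ∎

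*Step 1: the noise.* Write $V_i(k+1)=U_i(k)\cos\gamma_i(k)+t_i(k)\sin\gamma_i(k)$, where $t_i(k)$ is the unit tangent at $U_i(k)$ pointing toward $\chi_i(k)$. With $\bar U=\langle U(k)\rangle_{\beta(k)}$, define
$$\zeta_{k,i}=\beta_i(k)\sin\gamma_i(k)\,P_{\bar U}t_i(k)/\|\bar U\|$$
if $\|\bar U\|^2\ge8/9$, and $\zeta_{k,i}=0$ otherwise. Let $\zeta_k=\sum_i\zeta_{k,i}$ and $S_k=\sum_{t<k}\zeta_t$.

Reveal all angles first, and then the $\chi_i(k)$ in lexicographic order of $(k,i)$. Each $t_i(k)$ is conditionally uniform on a circle, so the $\zeta_{k,i}$ are martingale differences. The weights $\beta(k)$ are deterministic, and stationarity gives $\beta_j(k)=\sum_i\beta_i(k)\hat W_{ij}(k)\le1/n$. Hence
$$\sum_{k<K}\sum_i\operatorname{ess\,sup}\|\zeta_{k,i}\|^2\le\frac{9\gamma^2K}{8n}.$$

By Pinelis [14, Theorem 3.5], a Hilbert-space martingale started at zero, for which this sum is at most $\Sigma^2$, reaches norm $z$ with probability at most $2\exp(-z^2/(2\Sigma^2))$. Thus the event $\max_{k\le K}\|S_k\|\le H_0$ has probability at least $1-p$. It is certain when the angles vanish. We work on this event.

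Let $M_k=\phi(\langle V(k)\rangle_{\beta(k)})$. We prove by induction that
$$\|x_j(k)-x_i(k)-x_{ij}\|\le d_k,\quad\operatorname{diam}V(k)\le\delta_k,\quad\|M_k-\hat V(k)-S_k\|\le H_k-H_0.\tag{B.2}$$
This is clear for $k=0$. Assume it up to time $k$. We omit the argument $k$ where convenient.

*Step 2: the state at time $k$.* We have $\|M_k-\hat V\|\le H_k$. Lemma A.2(i) gives $\|V_i-\hat V\|\le H_k+\delta_k$, and so $\|V_i-q\|\le\vartheta_k$. By Lemma B.1 and (14), repulsion is inactive and $n_i\ge\hat n_i/2>0$.

Put $\hat o_i=\sum_j\hat W_{ij}V_j$. The same lemma, (B.1), and the identity $n_i(f_i-\hat f_i)=\eta(A_i-\hat A_i)+(\hat n_i-n_i)\hat f_i$ yield
$$\|o_i-\hat o_i\|\le\mu_k\delta_k,\qquad\|f_i-\hat f_i\|\le\nu_k.\tag{B.3}$$
Therefore $\|f_i\|\le b_k$ and $\operatorname{diam}f\le\sigma_k$. Since $\|o_i+f_i-V_i\|\le\delta_k+b_k$, we get $\angle(V_i,D_i)\le\arcsin(\delta_k+b_k)\le\tau\theta$. Thus $U_i=\phi(o_i+f_i)$.

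*Step 3: deformation and spread.* Let $k<K$. The first inequality of (B.2) at time $k+1$ follows from (1). For the second, write $V(k+1)=\hat W(k)V(k)+z(k)$, where
$$z_i(k)=\bigl(V_i(k+1)-U_i\bigr)+\Psi_{f_i}(o_i)+(o_i-\hat o_i).$$
By (A.1) and (A.3),
$$\|\Psi_{f_i}(o_i)-\Psi_{f_j}(o_i)\|\le\tfrac43\sigma_k,\qquad\|\Psi_{f_j}(o_i)-\Psi_{f_j}(o_j)\|\le\delta_k^2+4b_k\delta_k.$$
Together with (B.3), this shows that $\operatorname{diam}z(k)$ is at most the square bracket in (13). The same holds at earlier times. By (11),
$$\operatorname{diam}V(k+1)\le\kappa\lambda^{k+1}\operatorname{diam}V(0)+\sum_{t\le k}\kappa\lambda^{k-t}\operatorname{diam}z(t)\le\delta_{k+1}.$$

*Step 4: the heading.* Use the notation of Theorem 4.1 with $\alpha=\beta(k)$, and let $m^+=\langle V(k+1)\rangle_{\beta(k)}$. We pass from $M_{k+1}$ to $\phi(M_k+F)$ in four estimates.

First, since $\delta_{k+1}\le1/4$, Lemma A.2(i), (A.1), and (B.1) give
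$$\|M_{k+1}-\phi(m^+)\|\le\|\beta(k+1)-\beta(k)\|_1\,\delta_{k+1}.$$

Second, (A.4) gives $\|\bar U\|^2=1-\operatorname{sd}(U)^2\ge8/9$. Also $\|m^+-\bar U\|\le\gamma$ and $1-\cos\gamma_i\le\gamma^2/2$. By Lemma A.1,
$$\|\phi(m^+)-\phi(\bar U)-\zeta_k\|\le\frac{2\gamma^2}{\|\bar U\|^2}+\frac{\gamma^2}{2\|\bar U\|}\le3\gamma^2.$$

Third, Theorem 4.1(c) gives
$$\|\phi(\bar U)-\phi(m+\Delta+\bar f)\|\le G_k:=G(\delta_k,\sigma_k,b_k).$$

Fourth, stationarity gives $\langle\hat o\rangle_{\beta(k)}=m$. By (B.3), $\|\Delta\|\le\mu_k\delta_k$ and $\|\bar f-F\|\le\nu_k$. Since $\phi(M_k+F)=\phi(m+\|m\|F)$ and $1-\|m\|\le\delta_k^2/2$, Lemma A.2 and (A.1) give
$$\|\phi(m+\Delta+\bar f)-\phi(M_k+F)\|\le\tfrac43\bigl(\mu_k\delta_k+\nu_k+\tfrac12b_k\delta_k^2\bigr)\le2(\mu_k\delta_k+\nu_k)+G_k.$$

Now write
$$\begin{aligned}M_{k+1}-\hat V(k+1)-S_{k+1}={}&\bigl[M_k-\hat V(k)-S_k\bigr]+\bigl[\Psi_F(M_k)-\Psi_F(\hat V(k))\bigr]\\&+\bigl[M_{k+1}-\phi(M_k+F)-\zeta_k\bigr].\end{aligned}$$
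The first bracket has norm at most $H_k-H_0$. The second has norm at most $4b_kH_k$, by (A.3) with $\delta=0$. The four estimates bound the third. By (13), the total is at most $H_{k+1}-H_0$, which completes the induction.

Step 2 now holds for all $k\le K$. Averaging its bound on $V_i-\hat V$ over $i$ and summing over time gives the bound on $c-\hat c$. ∎

## Appendix C. Proof of Theorem 4.5

Here $\lesssim$ hides constants that depend only on $\Gamma$. The constant $C$ is chosen last.

*Step 1: counting.* Let $d\le a$. For fixed $i$, the open balls of radius $a/2$ around the $x_{ij}$ are disjoint and lie in $\{\|x\|\le2L\}$. Those selected by one of the radial conditions in $\mathcal B_i$ lie in a shell of thickness $3a$, so their total volume is at most $48\pi aL^2$.

The function $q^\top x-\|x\|\cos\psi$ is 2-Lipschitz. The balls selected by the angular condition therefore lie where its absolute value is at most $w=\vartheta L+3a$. This set meets the sphere of radius $t$ in a zone of area at most $4\pi tw$, so these balls have total volume at most $8\pi wL^2$. Thus
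$$|\mathcal B_i(q,\vartheta,d)|\lesssim(\vartheta+h)h^{-3}\lesssim(\vartheta+h)\,\hat n_i[q].\tag{C.1}$$

We have $N\le27h^{-3}\lesssim\hat n_i[q]$. Since $\hat n_i[q]>0$, we also have $r_o\ge a$, and packing gives $\hat n_i[q]\le(3r_o/a)^3$. Hence $a/r_o\lesssim h$. If $L+a\le r_o$, then $\mathcal F_i(d)=\emptyset$ and $\hat A_i=0$. Otherwise $\eta\le s$. In both cases $\|\hat f_i(k)\|\lesssim s$, so (10) is defined for large $C$. Whenever $d_k\le a$, we obtain
$$\mu_k\lesssim\vartheta_k+h,\qquad\nu_k\lesssim s(\vartheta_k+h).\tag{C.2}$$

*Step 2: mixing.* Let $\|\cdot\|_\infty$ be the maximum absolute row sum. We have $\|\hat V(k+1)-\hat V(k)\|\lesssim s$ and, by Lemma A.2(i), $\|q(0)-\hat V(0)\|\le\delta$. Lemma B.1 with $d=0$, applied to two reference schools, and (C.1) give
$$\|\hat W(k+1)-\hat W(k)\|_\infty\lesssim s+h+\delta\mathbf 1_{k=0}.$$
A product of $\Gamma$ consecutive matrices starting with $\hat W(k)$ is therefore within $O(s+h+\delta)$ of $\hat W(k)^\Gamma$. For large $C$, its Dobrushin coefficient is at most $3/4$. So (11) holds with $\kappa=4/3$ and $\lambda=(3/4)^{1/\Gamma}$.

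Let $P=\hat W(k)^\Gamma$ and $P'=\hat W(k+1)^\Gamma$. Then
$$\beta(k+1)-\beta(k)=P^\top\bigl(\beta(k+1)-\beta(k)\bigr)+(P'-P)^\top\beta(k+1).$$
Since $\Lambda(P)\le1/2$,
$$\|\beta(k+1)-\beta(k)\|_1\le2\|P'-P\|_\infty\lesssim s+h+\delta\mathbf 1_{k=0}.\tag{C.3}$$

*Step 3: the recursion.* Note that $\vartheta_t\le H_t+2\delta_t+h$. By (C.2), there is $\varepsilon\in(0,1)$, depending only on $\Gamma$, such that $s+h\le\varepsilon$ and
$$H_t+\delta_t\le\varepsilon,\qquad d_t\le a\tag{C.4}$$
imply $b_t+\sigma_t\lesssim s$ and $\kappa(\delta_t+4b_t+2\mu_t)\le(1-\lambda)/2$. We take $C\ge1/\varepsilon$.

Let $k\le K$, and suppose that (C.4) holds for all $t<k$. With $\bar\lambda=(1+\lambda)/2$, (13) gives $\delta_{t+1}\le\bar\lambda\delta_t+O(s)$. Hence $\delta_t\lesssim\omega_t:=\bar\lambda^t\delta+s$ for $t\le k$. Since $K\le\Gamma/s$,
$$\sum_{t<K}\omega_t\lesssim1,\qquad\sum_{t<K}\omega_t^2\lesssim\delta^2+s.$$
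In particular, $d_k\lesssim\tau v$.

Inserting (C.2) and (C.3) into (13) gives
$$H_{t+1}-H_t\lesssim\omega_t(H_t+\omega_t+h),\qquad t<k.$$
Our choice of $p$ and the bound $n\ge h^{-3}/\Gamma$ give $H_0\lesssim\sqrt{sh}\le s+h$. The discrete Gronwall inequality now yields $H_k\lesssim s+\delta^2+h$.

None of the hidden constants depends on $k$ or $C$. For large $C$, (16) therefore implies (C.4) at time $k$, and the induction continues up to $K$. We obtain $d_k\lesssim\tau v$, $\mu_k\lesssim s+\delta+h$, and $\delta_k+b_k\lesssim s+\delta$ for all $k\le K$. With (16), these give (14) for large $C$. Summing $H_t+\delta_t$ and using $h\le3N^{-1/3}$ gives (17). ∎

## Appendix D. Proof of Theorem 5.1

Let $e_1,e_2$ be the first two coordinate vectors, and let $\varrho$ be a large integer multiple of $a$. The value $a>r_r$ is fixed at the end. Place a fish at each point of $a\mathbb Z^3$ in the closed balls $B_\pm$ of radius $\varrho$ centered at $\pm10\varrho e_1$. Each ball holds $N/2$ fish, $L=22\varrho$, and $N$ is of order $h^{-3}$.

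Set $r_o=23\varrho$ and $r_a=24\varrho$. Then $L+a\le r_o$, and in a reference school every visible fish is an orientation neighbor. Let $V_i(0)=e_2$ and $u_i(k)=e_1$, and use $q(k)=\hat V(k)$.

*Step 1: density.* Fix $q$ and rescale one ball to the unit ball. Choose three equally spaced unit vectors $z_1,z_2,z_3$ at angle $\pi/12$ from $q$. Their mutual distance is $\sqrt3\sin(\pi/12)>3/10$. Let $\mathcal P_l$ be the set of fish within $1/20$ of $z_l$. This part of the unit ball contains a ball of radius $1/40$. Hence $|\mathcal P_l|\ge\omega N$ for large $N$, with an absolute constant $\omega>0$.

Suppose that $y\in\mathcal P_l$ is not a neighbor of a fish $x$ in the same ball. Then $x=y$ or $\angle(q,x-y)<\pi/4$. In either case,
$$\tfrac12\|x-y\|\le z_l^\top(x-y)\le\tfrac1{20}.$$
So $\|x-z_l\|\le3/20$, which is possible for at most one $l$. Thus each fish sees at least two of the three sets in its own ball entirely.

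Every vector from $B_-$ to $B_+$ makes an angle of at most $\arcsin(1/10)<\pi/12$ with $e_1$. If $q^\top e_1\ge0$, every fish in $B_-$ therefore sees all of $B_+$. The symmetric statement holds if $q^\top e_1\le0$. Any two fish consequently share at least $\omega N$ neighbors, so $\hat n_i[q]\ge\omega N$ and $\Lambda(\hat W[q])\le1-\omega$. The school is thus $\Gamma$-dense for every sufficiently large absolute constant $\Gamma$. We take $s=\xi/(\omega N)$.

*Step 2: the gains.* All the prediction models have the form $\hat V(k+1)=\phi(\hat V(k)+g_ke_1)$ with $0<g_k\le s$. The angle $\varphi_k=\angle(\hat V(k),e_1)$ decreases from $\pi/2$. Put $g_*=2\xi/N$.

At time $0$, each fish sees the whole other ball. The network is strongly connected and $n_i(0)\ge(\frac12+\omega)N$. Every frozen model therefore has $g_k\le g_*/(1+2\omega)$.

For $\Sigma_{\rm hd}$, we always have $g_k\ge g_*/2$. Once $\varphi_k\le\pi/6$, no fish in $B_+$ sees $B_-$, while every fish in $B_-$ sees $B_+$. Then $\beta(k)$ is supported on $B_+$, where $\hat n_i\le N/2$, and so $g_k\ge g_*$.

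*Step 3: separation.* Let $w_k=-\log\tan(\varphi_k/2)$, so that $w_0=0$ and $e_1^\top\hat V(k)=\tanh w_k$. From
$$\tan\frac{\varphi_{k+1}}2=\frac{\sin\varphi_k}{\cos\varphi_k+g_k+\sqrt{1+2g_k\cos\varphi_k+g_k^2}}$$
we get $w_{k+1}=w_k+g_k+O(N^{-2})$.

Since $-\log\tan(\pi/12)<2$, for large $N$ the model $\Sigma_{\rm hd}$ spends at most $4/g_*$ steps with $\varphi_k>\pi/6$. Uniformly for $k=O(N)$ and over all frozen models, it follows that
$$w_k^{\rm hd}\ge kg_*-2-o(1),\qquad0\le w_k^{\rm fr}\le\frac{kg_*}{1+2\omega}+o(1).$$

Choose $S$ with $S-S/(1+2\omega)=4$, and let $K=2\lceil S/g_*\rceil$. For large $N$ and $K/2\le k\le K$, we have $w_k^{\rm hd}\ge w_k^{\rm fr}+1$ and $w_k^{\rm fr}\le2S+1$. By concavity of $\tanh$ on $[0,\infty)$,
$$e_1^\top\bigl(\hat V^{\rm hd}(k)-\hat V^{\rm fr}(k)\bigr)\ge c_1:=\tanh(2S+2)-\tanh(2S+1)>0.$$
The two predicted centers therefore differ by at least $c_1\tau vK/4$ at time $K/2$ or at time $K$.

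Finally, $Ks=S/\omega+o(1)$. Enlarge $\Gamma$ so that $K\le\Gamma/s$, and set $a=r_r+C\tau v$ with $C$ from Theorem 4.5. This is legitimate because $\Gamma$ does not depend on $a$. For large $N$, that theorem applies with $\delta=0$ and gives the relative error $O(N^{-1/3})$ for $\Sigma_{\rm hd}$. The triangle inequality then gives the claim with $c_0=c_1/8$. ∎

## References

[1] I. D. Couzin, J. Krause, R. James, G. D. Ruxton, N. R. Franks, Collective memory and spatial sorting in animal groups, J. Theor. Biol. 218 (2002) 1–11.

[2] J. Gautrais, C. Jost, G. Theraulaz, Key behavioural factors in a self-organised fish school model, Ann. Zool. Fennici 45 (2008) 415–428.

[3] M. Ogura, N. Wakamiya, Reduced-order model predictive control of a fish schooling model, arXiv:2303.02334 (2023).

[4] M. Löhning, M. Reble, J. Hasenauer, S. Yu, F. Allgöwer, Model predictive control using reduced order models: Guaranteed stability for constrained linear systems, J. Process Control 24 (2014) 1647–1659.

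[5] J. Lorenzetti, A. McClellan, C. Farhat, M. Pavone, Linear reduced-order model predictive control, IEEE Trans. Autom. Control 67 (2022) 5980–5995.

[6] A. Asadi, N. Sharma, Safety-aware dimension selection for reduced-order model predictive control, arXiv:2610.17274 (2026).

[7] M. Herty, M. Zanella, Performance bounds for the mean-field limit of constrained dynamics, arXiv:1511.08364 (2015).

[8] D. Ko, E. Zuazua, Model predictive control with random batch methods for a guiding problem, arXiv:2004.14834 (2020).

[9] F. Cucker, S. Smale, Emergent behavior in flocks, IEEE Trans. Autom. Control 52 (2007) 852–862.

[10] G. Tang, L. Guo, Convergence of a class of multi-agent systems in probabilistic framework, J. Syst. Sci. Complex. 20 (2007) 173–197.

[11] E. Laurence, N. Doyon, L. J. Dubé, P. Desrosiers, Spectral dimension reduction of complex dynamical networks, Phys. Rev. X 9 (2019) 011042.

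[12] J. Thunberg, G. Sidorenko, Projection-based discrete-time consensus on the unit sphere, arXiv:2601.11439 (2026).

[13] E. Seneta, Non-negative Matrices and Markov Chains, 2nd ed., Springer, 1981.

[14] I. Pinelis, Optimum bounds for the distributions of martingales in Banach spaces, Ann. Probab. 22 (1994) 1679–1706.
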